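# Traps of the First Evolution Equation and a Rigidity Theorem for Control-Affine Systems

Claude

*Autonomous unpublished manuscript*

(2027.01)

*Abstract:* **The compact first evolution equation of the Variation Evolving Method (VEM) is the gradient flow of the squared residual of the Pontryagin conditions. It was proposed as a solver that works from any initial guess. We study this claim for complete, strongly accessible control-affine systems, with fixed endpoints and a time-weighted quadratic cost on the deviation from a reference control. On $\mathbb R^n$, the flow solves all such problems from all initial guesses if and only if a global change of state coordinates makes the system linear. For every other system, an open set of problems has a trap, that is, a nondegenerate local minimum with nonzero residual. The same holds for the primary form and for shooting. On a compact manifold with no more inputs than states, traps occur unless the control fields are an orthonormal frame of Killing fields and the drift is Killing. The state space is then covered by a product of a Euclidean space, compact Lie groups and seven-spheres. For these exceptional systems we prove convergence to an extremal for generic references and initial guesses, provided that a finite cover is a symmetric space and the terminal penalty is an analytic Morse–Bott function with a single local minimum.**

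## I. INTRODUCTION

Indirect methods solve an Optimal Control Problem (OCP) through the boundary-value problem given by the Pontryagin principle. They are accurate, but the usual convergence theory requires a good initial guess [1]. A common remedy is to decrease the squared residual of the optimality conditions. This raises a basic question: for which systems does residual descent make the initial guess irrelevant?

The Variation Evolving Method (VEM) puts the question in a clean form. Its first evolution equation decreases the residual along a virtual time [2]. Zhang, Liao and Qian [3] eliminated the states and costates, interpreted the resulting compact form as a continuous Newton type method, and asserted convergence from arbitrary initial data. Their argument takes for granted that the residual has no critical points other than its zeros. Such points can exist: a fold of a nonlinear equation leaves behind a nonzero local minimum of the residual, called a ghost state in Ref. [4]. The global results for gradient flows on control space in Refs. [5]–[7] concern the cost or the terminal error, and give sufficient conditions for convergence. To our knowledge, the systems whose Pontryagin residual is free of traps have not been characterized.

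In this paper we characterize them for complete, strongly accessible control-affine systems and the tracking problems defined below, in two settings.

* On $\mathbb R^n$, the assertion of Ref. [3] holds exactly for the systems that are linear in suitable global coordinates (Theorem 2). No weak nonlinearity is admissible, and feedback linearizability does not suffice.
* On a compact manifold with no more inputs than states, the exceptions are the Killing frames classified by Cartan and Schouten [8]–[10], with a Killing drift. Under conditions on the terminal penalty and on the covering, the flow then converges to an extremal for generic references and initial guesses, despite conjugate points (Theorem 3).

Both results rest on Theorem 1, which holds on every manifold and produces traps whenever one Lie bracket condition fails. The difficulty is that conjugate points need not be folds [11], as the symmetric spaces show [12]. Deciding when all conjugate points are of this harmless kind is the subject of the theory of taut manifolds, where a conjecture of Terng and Thorbergsson contains the Blaschke conjecture [13], [14]. Our approach uses the freedom in the cost. We first allow its weight to change sign, so that a fold can be computed explicitly. We then transfer the fold to a positive weight, using the fact that the Jacobi determinant of a positive weight has only real zeros.

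Throughout the paper the terminal time is fixed, and the weight and the reference control are part of the data. Section II sets up the problem. Section III constructs the traps, and Section IV treats the systems without them. Examples and the consequences for the classic iteration methods follow.

## II. PRELIMINARIES

### A. OCP definition and the residual functionals

Let $f_0,\dots,f_m$ be smooth vector fields on a connected $n$-dimensional manifold $M$, and consider

$$\dot x=f_0(x)+\sum_{i=1}^m u_if_i(x). \tag{1}$$

Let $\mathfrak g$ be the ideal generated by $f_1,\dots,f_m$ in the Lie algebra generated by $f_0,\dots,f_m$. We always assume the following.

**(A1)** For every locally square-integrable control, all solutions of Eq. (1) exist for all times.

**(A2)** The fields of $\mathfrak g$ span every tangent space.

Assumption (A1) holds if $M$ is compact, or if $M=\mathbb R^n$ and the fields grow at most linearly. Assumption (A2) is the strong accessibility rank condition [15].

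**Problem 1**: Given $x_0,y\in M$, $T>0$, a continuous weight $\rho>0$ on $[0,T]$ and a reference $v\in\mathcal U=L^2([0,T],\mathbb R^m)$, minimize

$$J=\frac12\int_0^T\rho(t)\,|u(t)-v(t)|^2\,\mathrm dt$$

subject to Eq. (1), $x(0)=x_0$ and $x(T)=y$.

Weights carry the uniform topology. For a vector field $X$ put $h_X(x,\lambda)=\langle\lambda,X(x)\rangle$, and write

$$h_i=h_{f_i},\qquad h=(h_1,\dots,h_m),\qquad Q_0=\tfrac12|h|^2 .$$

The Hamiltonian is $H=\frac12\rho|u-v|^2+h_0+u\cdot h$, so that $H_u=\rho(u-v)+h$.

Fix a smooth *terminal penalty* $\omega\ge0$ on $M\times M$. It vanishes exactly on the diagonal, and $\omega(\cdot,y)$ has a positive-definite Hessian at $y$. On $\mathbb R^n$ we take $\omega=(x-y)^{\mathrm T}W(x-y)$ with $W$ positive-definite, as in Ref. [3].

Given $u$ and a terminal costate $\pi$, solve the state and costate equations. The *compact functional* is

$$\bar J(u,\pi)=\int_0^T|H_u|^2\,\mathrm dt+\omega(x(T),y). \tag{2}$$

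It is smooth, and its zeros are the feasible normal extremals. The *compact first evolution equation* is its exact gradient flow

$$\frac{\partial u}{\partial\tau}=-K_u\nabla_u\bar J,\qquad \frac{\mathrm d\pi}{\mathrm d\tau}=-K_\pi\nabla_\pi\bar J, \tag{3}$$

with constant symmetric positive-definite gains. We use Eq. (3) on $\mathbb R^n$, and also when $f_1,\dots,f_n$ is a frame of a compact $M$, with $\pi$ represented by its components in that frame. The squared speed has a finite integral along Eq. (3), so solutions exist for all $\tau\ge0$.

On $\mathbb R^n$, the *primary functional* treats $x,\lambda\in H^1$ as independent unknowns. It adds to Eq. (2) the squared $L^2$ norms of $\dot x-H_\lambda$ and $\dot\lambda+H_x$, and positive-definite quadratic forms in $x(0)-x_0$ and $\lambda(T)-\pi$.

For a continuous real function $a(t)$, called a *coupling*, consider the Hamiltonian

$$h_0+v\cdot h+a\,Q_0 . \tag{4}$$

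Its solutions are state-costate pairs of the control $u=v+ah$. The *shooting map* $S_{v,a}$ sends $p=\lambda(0)\in T^*_{x_0}M$ to $x(T)$, wherever the solution exists. Problem 1 corresponds to $a=-1/\rho$, and its *shooting functional* is $\omega(S_{v,-1/\rho}(p),y)$. Rescaling the costate gives

$$S_{v,ca}(p)=S_{v,a}(cp),\qquad c\in\mathbb R\setminus\{0\}, \tag{5}$$

with the same control on both sides. Thus every coupling of constant strict sign comes from an instance of Problem 1.

**Definition 1**: A *trap* of a residual functional is a critical point with positive value and coercive Hessian.

A trap of $\bar J$ attracts an open set of initial guesses under Eq. (3). By the implicit function theorem, traps persist under small changes of $(\rho,v,y)$.

**Definition 2**: A smooth map $S$ between $n$-manifolds has a *fold* at $p$ if $DS(p)$ has a one-dimensional kernel and the derivative of $\det DS$ along that kernel is nonzero.

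### B. Moving coordinates and rich controls

We use the Poisson bracket $\{\varphi,\chi\}=\varphi_\lambda\cdot\chi_x-\varphi_x\cdot\chi_\lambda$, for which $\{h_X,h_Y\}=h_{[X,Y]}$. Let $\phi^w_t$ be the flow of Eq. (1) under a control $w$. Its lift $\Phi^w_t$ to $T^*M$ is the flow of $h_0+w\cdot h$.

The *moving coordinates* of $w$ are defined by $(x,\lambda)=\Phi_t^w(z,p)$. They turn a Hamiltonian $h_0+w\cdot h+\chi_t$ into $\chi_t\circ\Phi^w_t$. We write

$$k_t=h\circ\Phi^w_t,\qquad k_t(x_0,p)=F_w(t)^{\mathrm T}p .$$

The endpoints $x(T)$ and $z(T)$ differ by the diffeomorphism $\phi_T^w$, so folds may be computed from either.

The control $w$ is *regular* if $\int_0^TF_wF_w^{\mathrm T}\mathrm dt$ is positive-definite. This open condition says that $u\mapsto\phi^u_T(x_0)$ is a submersion at $w$. We use a simple variant of the universal nonsingular controls of Ref. [16].

**Definition 3**: A control is *rich* if, in every interval, it takes each of the values $0,e_1,\dots,e_m$ on a set of positive measure. Here $e_i$ is the standard basis of $\mathbb R^m$.

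**Lemma 1**: Rich controls are dense in $\mathcal U$ and regular from every initial point. Moreover, let $w$ be rich, and let $\ell$ be a linear functional of a finite jet at a point of $T^*M$. If $\ell(\varphi\circ\Phi_t^w)$ vanishes on an interval, then so does $\ell(\{h_i,\varphi\}\circ\Phi_t^w)$ for $0\le i\le m$.

**Proof**: Place $m+1$ Cantor sets of positive measure in each rational interval, all disjoint and of small total measure. Redefining a control on them proves density.

Differentiation in $t$ gives

$$\ell(\{h_0,\varphi\}\circ\Phi_t^w)+\sum_iw_i(t)\,\ell(\{h_i,\varphi\}\circ\Phi_t^w)=0$$

almost everywhere. The values of $\ell$ here are continuous in $t$, so richness forces each of them to vanish.

Finally, suppose that $F_w^{\mathrm T}p\equiv0$, and let $\ell$ be evaluation at $(x_0,p)$. By iteration $p$ annihilates $\mathfrak g$ at $x_0$, and (A2) gives $p=0$. ■

### C. The Killing condition

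**Definition 4**: The system satisfies the *Killing condition* if

$$\{h_X,Q_0\}=0\quad\text{for all }X\in\mathfrak g. \tag{K}$$

In other words, $\mathfrak g$ preserves the tensor $\sum_{i\ge1} f_i\otimes f_i$.

Let $\mathcal Q$ be the smallest linear space that contains $Q_0$ and is invariant under $\{h_i,\cdot\}$ for $0\le i\le m$. Its elements are quadratic forms on the fibers of $T^*M$. Define the open set

$$O=\{x\in M:\ \{Q_0,Q\}\not\equiv0\text{ on }T_x^*M\text{ for some }Q\in\mathcal Q\}.$$

**Lemma 2**: The set $O$ is empty if and only if (K) holds. In that case $\{h_X,Q\}=0$ for all $X\in\mathfrak g$ and $Q\in\mathcal Q$.

**Proof**: Suppose that $O$ is empty. The elements of $\mathcal Q$ that commute with all of $\mathcal Q$ include $Q_0$. By the Jacobi identity they form a subspace invariant under each $\{h_i,\cdot\}$. Hence $\{\mathcal Q,\mathcal Q\}=0$. For $Q\in\mathcal Q$ we have $\{Q,h_i\}\in\mathcal Q$, so $\{Q,\{Q,h_i\}\}=0$. Therefore

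$$0=\{Q,\{Q,Q_0\}\}=\sum_{i=1}^m\{Q,h_i\}^2 .$$

So $f_1,\dots,f_m$ act trivially on $\mathcal Q$. The kernel of a representation is an ideal, so all of $\mathfrak g$ acts trivially.

Conversely, assume (K). Since $\mathfrak g$ is an ideal, the $\mathfrak g$-invariant functions are stable under each $\{h_i,\cdot\}$. They therefore include $\mathcal Q$, and $\{Q_0,Q\}=\sum_{i\ge1}h_i\{h_i,Q\}=0$. ■

## III. THE EXISTENCE OF TRAPS

### A. From a fold to a trap

The following lemma is the ghost mechanism of Ref. [4] in the form needed here.

**Lemma 3**: Suppose that $S_{v,-1/\rho}$ has a fold at $p_*$, with image $y_*$. Then each of the compact, primary and shooting functionals has a trap for some targets $y$ arbitrarily near $y_*$. The trap is arbitrarily near the extremal defined by $p_*$.

**Proof**: Collect all residuals except the terminal error in an element $r$ of a Hilbert space. For shooting, this space is zero. Given $r$ and $p=\lambda(0)$, the unknowns are recovered smoothly by solving an initial-value problem. So $(r,p)$ are local coordinates, and the functional is

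$$\|r\|^2+\omega(S(r,p),y),\qquad S(0,\cdot)=S_{v,-1/\rho}.$$

Take coordinates $(x',x_n)$ centered at $y_*$ in which the range of $D_pS(0,p_*)$ is $x_n=0$. Use $r$, the first $n-1$ components $x'$ of $S$, and one further variable $q$ as coordinates on the domain. The fold condition says that $\partial_qS_n=0$ and $\partial_q^2S_n\ne0$ at the base point. After reversing $x_n$ if necessary, the Morse lemma with parameters gives

$$S=(x',\,\beta(r,x')+q^2),\qquad\beta(0,0)=0 .$$

The functional is thus $\Omega_y(r,x',q^2)$, where

$$\Omega_y(r,x',e)=\|r\|^2+\omega\big((x',\beta(r,x')+e),y\big).$$

The function $\Omega_{y_*}$ has a minimum with coercive Hessian at the origin. For $y$ near $y_*$, therefore, $\Omega_y$ is uniformly convex on a fixed ball, and $\Omega_y(\cdot,\cdot,0)$ has a critical point $(r_y,x'_y)$ near zero.

Take $y=(0,-\varepsilon)$ with small $\varepsilon>0$. Then $\Omega_y$ vanishes only at $(0,0,-\varepsilon)$, and convexity gives

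$$\varepsilon\,\partial_e\Omega_y(r_y,x_y',0)\ \ge\ \Omega_y(r_y,x_y',0)>0 .$$

At $(r_y,x'_y,0)$ the functional is critical and positive. Its Hessian is block diagonal, with a coercive block in $(r,x')$ and the entry $2\partial_e\Omega_y>0$ in $q$. ■

### B. A fold for a coupling of indefinite sign

At a fold of $S_{v,a}$, let $\delta h(t)$ be the derivative of $h(x(t),\lambda(t))$ with respect to $p$ along a nonzero kernel vector. We call the fold *transversal* if

$$\int_0^Ta\,|\delta h|^2\,\mathrm dt\ne0 . \tag{6}$$

**Lemma 4**: Let $v$ be a rich control whose trajectory from $x_0$ meets $O$. Then there are couplings $a$ for which $S_{v,a}$ has a transversal fold, with a control that is regular and arbitrarily close to $v$.

**Proof**: Use the moving coordinates of $v$ and a chart around $x_0$. The Hamiltonian (4) becomes $a(t)Q_t$, where $Q_t=\frac12|k_t|^2$. Since $v$ is regular, we may choose the chart so that $\int_0^TQ_t(x_0,p)\,\mathrm dt=\frac12|p|^2$.

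*Step 1: a commutator.* For a fiberwise quadratic form $Q$, let $jQ$ be the 1-jet of its coefficients at $x_0$. The restriction of $\{Q,Q'\}$ to $T^*_{x_0}M$ is a cubic form $\sigma(jQ,jQ')$, where $\sigma$ is bilinear and skew.

Among the open intervals on which the trajectory lies in $O$, choose one, $I$, for which

$$V=\operatorname{span}\{jQ_t:t\in I\}$$

has the least dimension. Every subinterval of $I$ has the same span. Apply Lemma 1 to the functionals that annihilate $V$. It shows that $V$ contains $j(Q\circ\Phi^v_t)$ for all $Q\in\mathcal Q$ and $t\in I$. Since $\Phi_t^v$ preserves brackets, the definition of $O$ gives $X,Y\in V$ with $\sigma(X,Y)\ne0$.

Take four successive disjoint subintervals of $I$. Choose smooth functions $\alpha_1,\dots,\alpha_4$ supported in them such that the integrals $\int\alpha_i\,jQ_t\,\mathrm dt$ equal $X,Y,-X,-Y$, respectively. Put

$$\alpha=\alpha_1+\alpha_3\pm(\alpha_2+\alpha_4),\qquad P(p)=\frac12\iint_{s<t}\alpha(s)\alpha(t)\{Q_s,Q_t\}(x_0,p)\,\mathrm ds\,\mathrm dt .$$

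The two signs give cubic forms $P$ that differ by $2\sigma(X,Y)$. Choose the sign so that $P\ne0$. In either case, $\bar Q=\int\alpha Q_t\,\mathrm dt$ satisfies $j\bar Q=0$.

*Step 2: the shooting map.* Let $a=\varepsilon\alpha+\varepsilon^2\gamma$, with a constant $\gamma$. The Volterra expansion of the flow gives

$$z(T)=x_0+\int a\,\partial_pQ_t\,\mathrm dt+\varepsilon^2\iint_{s<t}\alpha(s)\alpha(t)\{Q_s,\partial_pQ_t\}\,\mathrm ds\,\mathrm dt+O(\varepsilon^3).$$

All terms are evaluated at $(x_0,p)$, and the expansion holds with all $p$-derivatives on bounded sets. Now

$$2\{Q_s,\partial_pQ_t\}=\partial_p\{Q_s,Q_t\}+\big(\{Q_s,\partial_pQ_t\}+\{Q_t,\partial_pQ_s\}\big).$$

The symmetric term integrates to $\{\bar Q,\partial_p\bar Q\}$, which vanishes on $T^*_{x_0}M$. Hence

$$\varepsilon^{-2}\big(z(T)-x_0\big)=\gamma p+\nabla P(p)+O(\varepsilon). \tag{7}$$

Let $e$ maximize $P$ on the unit sphere, and put $\mu=P(e)>0$. Then $\nabla P(e)=3\mu e$, $D^2P(e)e=6\mu e$, and $D^2P(e)\le3\mu$ on $e^\perp$. Choose $\gamma=-6\mu$. The limit map in Eq. (7) has kernel $\mathbb Re$ at $e$, and $D^3P(e,e,e)=6\mu\neq0$. So it has a fold there.

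Folds persist under $C^2$-small perturbations. Thus $S_{v,a}$ has a fold at some $p_\varepsilon\to e$, with kernel vector $\xi_\varepsilon\to e$. Its control $v+ah$ tends to $v$, and is therefore regular for small $\varepsilon$.

*Step 3: transversality.* Along the solution that starts at $p$,

$$h=F_v(t)^{\mathrm T}p+\varepsilon\kappa_t(p)+O(\varepsilon^2),\qquad \kappa_t(p)=\int_0^t\alpha(s)\{Q_s,k_t\}(x_0,p)\,\mathrm ds .$$

Here $\kappa_t$ is homogeneous of degree two. Moreover, for all $p$,

$$\int\alpha\,|F_v^{\mathrm T}p|^2\,\mathrm dt=0,\qquad \int\alpha\,F_v^{\mathrm T}p\cdot\kappa_t(p)\,\mathrm dt=2P(p).$$

It follows that

$$\varepsilon^{-2}\int a\,|\delta h|^2\,\mathrm dt\ \longrightarrow\ \gamma+2\int\alpha\,F_v^{\mathrm T}e\cdot D\kappa_t(e)e\,\mathrm dt=-6\mu+8\mu\ne0 .$$

So the fold is transversal for small $\varepsilon$. ■

### C. Removal of the indefinite sign

The coupling in Lemma 4 changes sign, so it does not come from Problem 1. The next lemma is the main step. Its last part adapts the classical use of Bernstein's inequality in theorems on separate analyticity [17].

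**Lemma 5**: Suppose that $S_{v_*,a_*}$ has a transversal fold at $p_*$ with a regular control $u_*$. Let $b$ be any positive coupling, and put $a_\theta=(1-\theta)b+\theta a_*$. For every $\varepsilon>0$ there are $\theta\in[0,\varepsilon]$, a real $s\ne0$ and $v\in\mathcal U$ such that $S_{v,sa_\theta}$ has a fold at $p_*$ with the same control $u_*$.

**Proof**: Use the moving coordinates of $u_*$, and put $\bar h(t)=k_t(x_0,p_*)$. To a coupling $a$ associate the reference $v=u_*-a\bar h$. For $a=a_*$ this is $v_*$. Up to a function of time, the Hamiltonian (4) becomes

$$\tfrac12a(t)\,|k_t(z,p)-\bar h(t)|^2 .$$

The point $(x_0,p_*)$ is an equilibrium for every $a$. Let $Z_a$ be the map $p\mapsto z(T)$, and define

$$B(a)=DZ_a(p_*),\qquad\Delta(a)=\det B(a),\qquad R(a)=\operatorname{adj}B(a)^{\mathrm T}\,\nabla_p\det DZ_a(p_*).$$

The adjugate of a singular matrix has range equal to the kernel in corank one, and is zero otherwise. So there is a fold exactly when $\Delta(a)=0$ and $R(a)\ne0$.

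The first two derivatives of $Z_a$ at $p_*$ solve variational equations at a fixed equilibrium. Hence, for $a=t_1b+t_2a_*$, the functions $B,\Delta,R$ are entire in $(t_1,t_2)\in\mathbb C^2$.

*Step 1: the zeros of $\Delta$.* Put $C(t)=Dk_t(x_0,p_*)$. The Jacobi equation for $\zeta=(\delta z,\delta p)$ is

$$\dot\zeta=a\begin{bmatrix}0&I\\-I&0\end{bmatrix}C^{\mathrm T}C\zeta,\qquad\zeta(0)=(0,\xi),$$

and $B(a)\xi=\delta z(T)$. If $C\zeta\equiv0$, then $\zeta$ is constant, and regularity gives $\xi=0$. For two such solutions with couplings $a$ and $a'$, differentiation gives

$$\delta z(T)\cdot\delta p'(T)-\delta p(T)\cdot\delta z'(T)=\int_0^T(a-a')\,C\zeta\cdot C\zeta'\,\mathrm dt. \tag{8}$$

Suppose that $a_\theta>0$ and $B(sa_\theta)\xi=0$, with $s$ and $\xi\ne0$ complex. Taking $\zeta'=\bar\zeta$ in Eq. (8) gives $(s-\bar s)\int a_\theta|C\zeta|^2\,\mathrm dt=0$. So $s$ is real.

Next let $\theta$ be any real number, let $s_0$ be a real zero of $\Delta(sa_\theta)$, and put $N=\ker B(s_0a_\theta)$. By Eq. (8), the injective map $\xi\mapsto\delta p(T)$ sends $N$ into the annihilator of the range of $B(s_0a_\theta)$, and hence onto it. Eq. (8) also gives, for $\xi,\xi'\in N$,

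$$\delta p(T)\cdot\partial_sB(sa_\theta)\big|_{s_0}\,\xi'=\int_0^Ta_\theta\,C\zeta\cdot C\zeta'\,\mathrm dt .$$

If this form is nondegenerate on $N$, a block expansion of the determinant shows that the zero $s_0$ has order exactly $\dim N$. This applies whenever $a_\theta>0$. By Eq. (6), it also applies at $\theta=1$, $s_0=1$.

*Step 2: divisibility.* Suppose that the conclusion fails for some $\varepsilon$. Decrease $\varepsilon$ so that $a_\theta>0$ for $\theta\in\Theta=[0,\varepsilon]$. We claim that, for these $\theta$,

$$s\mapsto R(sa_\theta)/\Delta(sa_\theta)\quad\text{is entire.} \tag{9}$$

Consider a zero $s_0\ne0$ of the denominator. It is real, and its order is $k=\dim N$. If $k=1$, then $R$ vanishes at $s_0$ because there is no fold. If $k\ge2$, then $\operatorname{adj}B$ vanishes to order at least $k-1$. By Jacobi's formula, $R$ is quadratic in $\operatorname{adj}B$, so it vanishes to order at least $2k-2\ge k$.

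At $s=0$, the first two derivatives of $Z_{sa_\theta}$ are $O(s)$. Therefore

$$\Delta(sa_\theta)=\sum_{j\ge n}\Delta_j(\theta)s^j,\qquad R(sa_\theta)=\sum_{j\ge n}R_j(\theta)s^j,$$

where $\Delta_j$ and $R_j$ are polynomials of degree at most $j$. The leading coefficient

$$\Delta_n(\theta)=\det\int_0^Ta_\theta F_{u_*}F_{u_*}^{\mathrm T}\,\mathrm dt$$

is positive on $\Theta$. This proves the claim.

*Step 3: continuation in $\theta$.* Whenever $\Delta_n(\theta)\ne0$, expand the quotient in (9) at $s=0$ as $\sum_{j\ge0}c_j(\theta)s^j$. The recursion

$$\Delta_nc_j=R_{n+j}-\sum_{i=1}^j\Delta_{n+i}c_{j-i}$$

shows that $q_j=\Delta_n^{j+1}c_j$ is a polynomial of degree at most $(n+1)j+n$.

Given $L>0$ and $\theta_0\in\Theta$, choose a circle $|s|=L'\ge L$ on which $\Delta(sa_{\theta_0})$ has no zero. The same circle works for nearby $\theta$. Cauchy's estimate and the compactness of $\Theta$ give $\max_\Theta|c_j|=O(L^{-j})$. Since $L$ is arbitrary,

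$$\max_\Theta|q_j|^{1/j}\to0 .$$

Bernstein's inequality says that for each $\theta$ there is a constant $\Lambda$ such that $|q(\theta)|\le\Lambda^{\deg q}\max_\Theta|q|$ for all polynomials $q$. The degrees of the $q_j$ grow at most linearly. So $|c_j(\theta)|^{1/j}\to0$ whenever $\Delta_n(\theta)\ne0$. Thus (9) holds for all but finitely many real $\theta$.

By Step 1, $s=1$ is a simple zero of $\Delta(sa_*)$. Also $R(a_*)\ne0$. For every $\theta$ near $1$, therefore, $\Delta(sa_\theta)$ has a zero at which $R\ne0$. This contradicts (9). ■

### D. The trap theorem

**Theorem 1**: Assume (A1) and (A2), and suppose that (K) fails, so that $O\ne\emptyset$. Fix $x_0$, $T$, a number $\eta>0$, and a control $\bar u$ whose trajectory meets $O$. Then there is an open dense set of weights $\rho$ with the following property. For a nonempty open set of pairs $(v,y)$, the compact functional has a trap whose control is within $\eta$ of $\bar u$ in $\mathcal U$. Moreover:

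i) The same holds for the shooting functional and, on $\mathbb R^n$, for the primary functional.

ii) If $f_0=0$, every weight has this property.

iii) If $M$ and the fields are analytic, then $x_0$, $T$ and $\bar u$ may be arbitrary.

**Proof**: Approximate $\bar u$ by a rich control whose trajectory still meets $O$. Lemma 4 gives a transversal fold with a regular control $u_*$ within $\eta/2$ of $\bar u$.

Given $\rho$, apply Lemma 5 with $b=1/\rho$. By Eq. (5), $S_{v,-a_\theta}$ has a fold at $-sp_*$ with control $u_*$. This is the shooting map of Problem 1 for the weight $1/a_\theta$, which is arbitrarily close to $\rho$. Lemma 3 gives a trap for each functional. The sets of data are open because traps persist.

If $f_0=0$, define a time change $\varsigma$ and a constant $c>0$ by

$$\int_0^{\varsigma(t)}a_\theta\,\mathrm ds=c\int_0^t\frac{\mathrm ds}{\rho},\qquad\varsigma(T)=T.$$

Then $S_{v,-a_\theta}=S_{\dot\varsigma\,(v\circ\varsigma),\,-c/\rho}$, so Eq. (5) gives a fold for the weight $\rho$ itself. Its control $\dot\varsigma\,(u_*\circ\varsigma)$ tends to $u_*$ as $\theta\to0$. This proves ii).

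In the analytic case, $O$ is the complement of a proper analytic subset, so it is dense. Regular controls are dense, and the endpoint map is open near them. Hence every control can be approximated by controls ending in $O$. This proves iii). ■

**Remark 1**: By openness, the weight, the reference and the failing initial guesses may all be taken smooth. The theorem holds for every terminal penalty, and traps do not depend on the gains in Eq. (3).

## IV. THE SYSTEMS WITHOUT TRAPS

### A. An invariant metric

**Lemma 6**: Assume (K), and let $D=\{h_0,\cdot\}$. Then $\mathcal Q$ is finite-dimensional, and $Q\circ\Phi^u_t=e^{tD}Q$ for every $Q\in\mathcal Q$ and every control $u$. For each $T>0$,

$$\Gamma_T=\int_0^Te^{tD}Q_0\,\mathrm dt\in\mathcal Q$$

is the geodesic Hamiltonian of a complete Riemannian metric. The fields of $\mathfrak g$ are Killing fields of this metric.

**Proof**: Let $Q\in\mathcal Q$. The set of points over which $Q$ vanishes is closed. By Lemma 2 it is invariant under the local flows of $\mathfrak g$, so it is open by (A2). Thus $Q$ is determined by its restriction to one fiber, and $\dim\mathcal Q<\infty$.

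By Lemma 2, $(e^{-tD}Q)\circ\Phi_t^u$ has zero time derivative. This proves the formula for $Q\circ\Phi^u_t$. In particular, $\Gamma_T=\frac12\int_0^T|h\circ\Phi_t^u|^2\,\mathrm dt$ for every $u$. Taking $u$ rich shows that $\Gamma_T$ is positive-definite. It is $\mathfrak g$-invariant by Lemma 2.

The same formula shows that all the maps $(\phi_T^0)^{-1}\circ\phi^u_T$ are isometries. Since regular controls exist from every point, each orbit of the isometry group is open. The metric is therefore homogeneous, and hence complete. ■

**Remark 2**: If $f_0=0$, then (K) forces $Q_0=\Gamma_1$ to be positive-definite. So a driftless system whose control fields fail to span some tangent space violates (K). By Theorem 1, it has problems with traps for the constant weight.

### B. Euclidean state spaces

**Theorem 2**: Let $M=\mathbb R^n$, assume (A1) and (A2), and fix any $W$, $K_u$ and $K_\pi$. The following statements are equivalent.

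i) For all data of Problem 1 and all initial guesses, $\bar J\to0$ along Eq. (3).

ii) The compact functional has no trap, whatever the data.

iii) The Killing condition holds.

iv) A diffeomorphism $\xi=\psi(x)$ of $\mathbb R^n$ transforms Eq. (1) into $\dot\xi=\mathsf A\xi+\mathsf b+\mathsf Bu$, with $(\mathsf A,\mathsf B)$ controllable.

In that case every solution of Eq. (3) converges exponentially to the optimal solution.

**Proof**: A trap is an equilibrium with $\bar J>0$, so i) implies ii). Theorem 1, with $x_0\in O$, shows that ii) implies iii).

*iii) implies iv).* Use the metric of $\Gamma_1$. Killing fields of a complete metric are complete and form a finite-dimensional algebra. So $\mathfrak g$ integrates to an isometric action of a simply connected Lie group $G$. The action is transitive by (A2).

A field in $\mathfrak g$ has bounded length if and only if its adjoint orbit is bounded. Indeed, the supremum of the length is an $\operatorname{Ad}$-invariant norm on the subspace of such fields, and conversely $|X(gx)|=|(\operatorname{Ad}_{g^{-1}}X)(x)|$. The fields of bounded length therefore form a subalgebra.

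Put $f_i^t=e^{t\operatorname{ad}f_0}f_i\in\mathfrak g$. Then $\frac12\sum_{i\ge1}h_{f_i^t}^2=Q_0\circ\Phi_t^0$ belongs to $\mathcal Q$, so it is $G$-invariant. Taking its metric trace shows that $\sum_i|f_i^t|^2$ is constant on $M$. Thus the subalgebra contains all $f_i^t$, and hence all $(\operatorname{ad}f_0)^kf_i$. These generate $\mathfrak g$.

So $\operatorname{Ad}G$ is bounded, and $G=\mathbb R^d\times G_c$ with $G_c$ compact and semisimple [18]. Let $G_x$ be an isotropy group. Since $G/G_x$ is contractible, the inclusion of $G_x$ in $G$ is a homotopy equivalence. In particular $G_x$ is connected. A maximal compact subgroup of $G_x$ lies in $G_c$ and has the homotopy type of $G_c$. It therefore has the same dimension, and equals $G_c$.

The normal subgroup $G_c$ thus fixes one point, and hence every point. Since $\mathfrak g$ consists of vector fields, $G_c$ is trivial. Now $G$ is abelian, so the same argument shows that $G_x$ is trivial. The orbit map is then a global chart in which $\mathfrak g$ is the space of constant fields. The bracket of $f_0$ with a constant field is constant, so $f_0$ is affine, as in the linearization criterion of Ref. [19]. Controllability is (A2).

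*iv) implies i).* Define $\nu$ by $\pi=D\psi(x(T))^{\mathrm T}\nu$. Then

$$H_u=\rho(u-v)+\mathsf B^{\mathrm T}e^{(T-t)\mathsf A^{\mathrm T}}\nu .$$

The affine map $(u,\nu)\mapsto(H_u,\xi(T))$ is invertible, because the Gramian with weight $1/\rho$ is invertible. So $(u,\pi)\mapsto(H_u,x(T)-y)$ is a diffeomorphism of $\mathcal U\times\mathbb R^n$, and the derivative of its inverse is bounded on bounded sets.

Consequently $\|\nabla\bar J\|^2\ge c\bar J$ on each sublevel set, for some $c>0$. Thus $\bar J$ decays exponentially, and $(u,\pi)$ converges exponentially to its unique zero. That zero is optimal, because Problem 1 is convex in the coordinates $\xi$. ■

### C. Compact state spaces

On a compact manifold the terminal penalty may have spurious minima of its own. To exclude them, we call the target $y$ *admissible* if $\omega(\cdot,y)$ is a Morse–Bott function whose only local minimum is $y$.

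We use two classical results.

* A complete Riemannian manifold with an orthonormal frame of Killing fields is locally symmetric. Its universal cover is a product of a Euclidean space, compact simple Lie groups with bi-invariant metrics, and round seven-spheres [8]–[10].
* In such a space, every vector in $\ker D\exp_z(X)$ is tangent to a curve through $X$ on which $\exp_z$ is constant. This is the variational completeness theorem of Bott and Samelson [12], applied to the universal cover.

**Theorem 3**: Let $M$ be compact, let $m\le n$, and assume (A2).

i) The Killing condition holds if and only if $m=n$ and there is a Riemannian metric for which $f_1,\dots,f_n$ are orthonormal and $f_0,\dots,f_n$ are Killing. Every other system has traps, as in Theorem 1.

ii) Assume (K), fix $x_0,T,\rho$, and let $y$ be admissible. For a residual set of references $v$, every zero of $\bar J$ is a nondegenerate minimum, and the Hessian has a negative direction at every other critical point. No reference gives a trap.

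iii) Assume in addition that $\omega(\cdot,y)$ is analytic and that a finite Riemannian cover of $M$ is a symmetric space. Then, for every $v$, every solution of Eq. (3) converges in $\mathcal U\times\mathbb R^n$. For $v$ in the residual set of ii), the limit is a feasible extremal for an open dense set of initial guesses.

The covering hypothesis holds if $M$ has a finite fundamental group, or is a Lie group with a bi-invariant metric. Analyticity refers to the structure of $M$ as a homogeneous space.

**Proof**: *Part i).* Assume (K). By Lemma 2 and its proof, $\{\mathcal Q,\mathcal Q\}=0$. Since $\{\Gamma_T,h_0\}\in\mathcal Q$, we get $\{\Gamma_T,\{\Gamma_T,h_0\}\}=0$. So $h_0$ is an affine function of time along each geodesic of $\Gamma_T$. It is bounded there because $M$ is compact, and hence it is constant. Thus

$$0=D\Gamma_T=e^{TD}Q_0-Q_0\qquad\text{for all }T>0 .$$

It follows that $DQ_0=0$ and that $Q_0=\Gamma_1$ is positive-definite. Since $m\le n$, the control fields are an orthonormal frame of this metric, and all the fields are Killing. The converse is immediate.

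*A formula for $\bar J$.* Given $(u,\pi)$, put $p=\lambda(0)$ and $w=u+h/\rho$, so that $H_u=\rho(w-v)$. The pair $(x,\lambda)$ follows the Hamiltonian $h_0+w\cdot h-Q_0/\rho$. The maps $\phi^w_t$ are isometries, so in the moving coordinates of $w$ this Hamiltonian is $-Q_0/\rho$.

Its flow is a reparametrized geodesic flow. It conserves each component of $k_t$ for every fixed $t$, since these are momenta of Killing fields. Hence

$$u=w-F_w^{\mathrm T}p/\rho,\qquad\pi=F_w(T)^{\mathrm T}p, \tag{10}$$

where $F_w(t)$ is orthogonal in the frame at $x_0$. So $(w,p)$ are global coordinates. Identify vectors with covectors, and put $X=-p\int_0^T\rho^{-1}\mathrm dt$. Then

$$\bar J=\|\rho(w-v)\|^2+\omega\big(\phi_T^w(\exp_{x_0}X),y\big). \tag{11}$$

*Part ii).* The map $\exp:TM\to M$ is a submersion. By parametric transversality, $\exp_z$ is transverse to the critical manifold of $\omega(\cdot,y)$ for all $z$ outside a $\sigma$-compact null set. Every control is regular here, so $v\mapsto\phi_T^v(x_0)$ is open. Therefore $\phi_T^v(x_0)$ avoids this set for a residual set of $v$. Fix such a $v$.

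Consider a critical point of Eq. (11), and put $z=\phi^w_T(x_0)$. With $w$ fixed, the second term is $g=\omega(\exp_z(\cdot),y)$, up to a linear isometry of the variable. Write $X'$ for the corresponding critical point of $g$. There are two cases.

Suppose first that $\nabla\omega=0$ at $x(T)$. Stationarity in $w$ gives $w=v$. If $x(T)=y$, transversality says that $D\exp_z(X')$ is invertible, and we have a nondegenerate zero of $\bar J$. Otherwise $\operatorname{Hess}\omega$ has a negative direction. By transversality, its kernel and the range of $D\exp_z(X')$ span the tangent space. So $\operatorname{Hess}g$ also has a negative direction.

Suppose next that $\nabla\omega\ne0$ at $x(T)$. This vector is orthogonal to the range of $D\exp_z(X')$. It therefore equals $Y'(1)$ for a Jacobi field $Y$ along $\exp_z(sX')$ with $Y(0)=Y(1)=0$. Put $\xi=Y'(0)$. Variational completeness gives $\operatorname{Hess}g(\xi,\xi)=0$, whereas

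$$\operatorname{Hess}g(\xi,X')=\frac{\mathrm d}{\mathrm ds}\Big|_{s=1}\frac{\langle\nabla\omega,Y(s)\rangle}{s}=|\nabla\omega|^2>0 .$$

So the Hessian is indefinite.

A trap for any reference would persist for an open set of references, which we have just excluded.

*Part iii).* In the compact symmetric cover, choose a point over $x_0$. Let $G_o$ be its isotropy group, and let $\mathfrak a$ be the tangent space of a maximal flat torus $\mathbb T$ through it. Every tangent vector is of the form $X=\kappa\xi$, with $\kappa\in G_o$ and $\xi\in\mathfrak a$ [18]. After this substitution, Eq. (11) is periodic in $\xi$. It defines a function $\hat J$ on $\mathcal U\times G_o\times\mathbb T$.

This function is analytic, since $\phi^w_T$ solves a linear matrix equation in the compact isometry group. The $w$-gradient of its second term is $t\mapsto h(x(t),\lambda(t))$, evaluated along a trajectory of $w$ with terminal costate $\nabla\omega$. It is bounded in $H^1$ for bounded $w$, so it is a compact map into $\mathcal U$. Hence $\hat J$ satisfies the Palais–Smale condition, and its Hessians are Fredholm.

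The Łojasiewicz–Simon inequality [20] applies to analytic functions with Fredholm Hessian on a Hilbert space. Near a critical point of value $l$, it gives

$$\|\nabla\hat J\|\ge c\,|\hat J-l|^\vartheta\qquad\text{for some }c>0,\ \vartheta\in[\tfrac12,1).$$

Let $l$ be the limit of $\bar J$ along a nonconstant solution of Eq. (3). By the Palais–Smale condition, one such inequality holds on the whole set where $|\hat J-l|$ is sufficiently small.

Along the solution, $w$ is bounded by Eq. (11). By Eq. (10), the derivative of $(w,\kappa,\xi)\mapsto(u,\pi)$ is then $O(1+|\pi|)$. Therefore, for large $\tau$ and new positive constants,

$$(1+|\pi|)\,\|\nabla\bar J\|\ge c'(\bar J-l)^\vartheta,\qquad -\frac{\mathrm d}{\mathrm d\tau}(\bar J-l)^{1-\vartheta}\ge c''\,\frac{\|\partial_\tau(u,\pi)\|}{1+|\pi|}.$$

Integration shows first that $\log(1+|\pi|)$ is bounded, and then that the solution has finite length. So it converges to a critical point.

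Now let $v$ be as in ii). We use the standard argument for avoiding saddles. By Eq. (11), the Hessian of $\bar J$ at a critical point is a compact perturbation of a coercive form. At a critical point with $\bar J>0$, the linearized flow thus has a nonzero finite-dimensional unstable part, separated from the rest of its spectrum.

By the center-stable manifold theorem [21], all solutions that remain in some neighborhood of this point lie in a Lipschitz graph of positive codimension. Countably many such neighborhoods cover these critical points. The integer-time maps of Eq. (3) are local diffeomorphisms. So the initial guesses whose solutions converge to these points form a meagre set. All other solutions converge to zeros of $\bar J$, whose basins are open. ■

## V. ILLUSTRATIVE EXAMPLES

**Example 1**: Consider the pendulum

$$\dot x_1=x_2,\qquad\dot x_2=-\epsilon\sin x_1+u .$$

For $\epsilon=0$ this is the double integrator computed in Ref. [3], and Theorem 2 gives global convergence. For $\epsilon\ne0$, the algebra $\mathfrak g$ contains $\partial_1$ and $\cos x_1\,\partial_2$, which do not commute. So statement iv) of Theorem 2 fails, and hence (K) fails, although the system is feedback linearizable. However small $\epsilon$ is, Theorem 1 gives problems with traps for every initial state and horizon.

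**Example 2**: Consider the attitude kinematics on $SO(3)$,

$$\dot X=X\sum_{i=1}^3u_i\,I_i^{-1/2}E_i,\qquad\omega=\|X-Y\|_F^2,$$

where the $E_i$ are the standard generators and the $I_i$ are the moments of inertia. The penalty is critical only at $Y$ and on its manifold of maxima, and every target is admissible.

Condition (K) says that the kinetic energy metric is bi-invariant, that is, $I_1=I_2=I_3$. In that case Theorem 3 gives generic convergence, although there are infinitely many extremals. Any inequality among the moments produces problems with traps for $\rho\equiv1$.

**Example 3**: On the unit sphere $S^7$ of the octonions, let $f_i(x)=e_ix$ for the seven imaginary units. Let $f_0(x)=\mathsf Ax$ with $\mathsf A$ skew-symmetric, and let $\omega=|x-y|^2$. All the hypotheses of Theorem 3 hold, although $S^7$ is not a Lie group.

## VI. CONNECTIONS TO THE CLASSIC ITERATION METHODS

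The obstruction in Theorem 1 belongs to the residual, so it affects other ways of decreasing it. Let $\zeta_*$ be a trap of any of the three functionals, with value $l>0$. There are $\delta,\gamma>0$ such that the functional is at least $l$ on the ball of radius $2\delta$ about $\zeta_*$, and exceeds $l+\gamma$ on the shell $\delta\le\|\zeta-\zeta_*\|\le2\delta$.

Start in the inner ball with a value below $l+\gamma$. No continuous path along which the functional is nonincreasing can leave this ball. Neither can a monotone iteration whose steps are shorter than $\delta$. This covers the continuous Newton flow, as well as the damped Newton, Gauss–Newton and Levenberg–Marquardt methods with monotone steps of that size. It does not cover methods that descend the cost $J$, allow the residual to increase, or take long steps.

## VII. CONCLUSION

For complete, strongly accessible control-affine systems, the absence of traps for all instances of Problem 1 forces the Killing condition. On $\mathbb R^n$ this condition means linearity in global coordinates, and it is equivalent to the global convergence asserted in Ref. [3]. On compact manifolds with $m\le n$ it singles out the Cartan–Schouten frames, for which generic convergence holds under the hypotheses of Theorem 3.

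Three questions are left open here. For systems with drift, the traps are obtained for an open dense set of weights, and we have not shown that this set contains the constants. We do not assert traps for a prescribed reference such as $v=0$. On other noncompact manifolds, and on compact manifolds with $m>n$, we prove only that the Killing condition is necessary.
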